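# The Optimal Order of the Spectral-Norm Error Constant in Every Tree Tensor Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Pan, Jian and Cai bound the spectral error of a sketched tensor train (TT) approximation by a sum over the largest discarded singular values. We study how far bounds of this kind can be improved, for trains and for all other tree formats. Suppose that every unfolding is within $\varepsilon$ of its target rank in the matrix spectral norm. In the worst case over tensors, mode sizes and ranks, the least attainable error in the tensor spectral norm is $\varepsilon\max(\sum_i\ln^2(1+h_i))^{1/2}$, up to absolute constants. The maximum runs over families of disjoint branches of the tree, and $h_i$ are their heights. The lower bound applies to every approximant of the target ranks. For unequal tolerances, we determine the worst-case error up to a constant in the TT and Tucker formats, and up to a factor $O(\log\log d)$ for any tree with $d$ modes. A multi-pass randomized subspace iteration attains the upper bounds, up to a constant, with high probability. TT-SVD can lose a factor $\sqrt{d-1}$.

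## 1. Introduction

Low-rank formats make it possible to store and process tensors of high order. The Tucker [3], tensor train [10], hierarchical Tucker [6] and QTT-Tucker [4] formats all constrain the ranks of a family of unfoldings, one for each edge of a tree. Their standard approximation algorithms truncate singular value decompositions (SVDs). The squared Frobenius error is then at most the sum of the squares of all discarded singular values. Fahrbach and Ghadiri [5] showed that the resulting approximation ratio is attained by the higher-order SVD.

Randomized methods replace the SVDs by sketches [7]. Huber et al. [8] analysed a randomized TT-SVD. Shi et al. [12] compressed all unfoldings in parallel, Bucci and Verzella [1] treated general trees, and Cazeaux et al. [2] used structured sketches. These guarantees also involve the entire discarded spectrum.

Power iteration aims at a different guarantee, governed by the *largest* discarded singular value. Yu et al. [13] combined it with two-sided sketching in the algorithm TT-subSKETCH. They state a bound of the form

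$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|_2^2\le\sum_{k=1}^{d-1}C_k\,\sigma_{r_k+1}^2(A^{(k)}),\tag{1.1}$$

where $A^{(k)}$ are the matrices met during the sweep and $C_k$ depends on the dimensions and the algorithm's parameters. Must the contributions of the edges add up in this way?

In this paper, we show that the answer depends on their position in the tree. Disjoint branches add in squares, whatever algorithm is used, while nested edges cost only a logarithm. Theorem 3.1 makes this precise for every tree. Table 1 lists some cases in which all discarded singular values are at most one.

| Format | Root sum of squares over the edges | Optimal order |
|---|---|---|
| Tensor train | $\sqrt{d-1}$ | $\ln d$ |
| Tucker, hierarchical Tucker | $\Theta(\sqrt d)$ | $\sqrt d$ |
| QTT-Tucker, $m\ge2$ legs of $h$ modes | $\Theta(\sqrt{mh})$ | $\sqrt m\,\ln(1+h)$ |

*Table 1. Worst-case spectral error.*

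The upper bound is attained by the root-to-leaves truncation of Grasedyck [6]. Following an exact and a truncated state together is an idea from the analysis of balanced truncation [11]. We compare the two states by a curve in the unit ball, which lets us merge branches without losing a constant factor.

The logarithm in the lower bound comes from the Hilbert matrix, as in the work of Kwapień and Pełczyński on triangular truncation [9]. The main task is to make the logarithms of different branches add up against all approximants at once. We know of no earlier determination of these orders for general trees.

Section 2 fixes the notation and recalls the algorithms. Section 3 states the main theorem, proves the upper bounds and gives the randomized algorithm. Section 4 constructs the extremal examples, and Section 5 concludes.

## 2. Background

### 2.1. Notations and basic operations

Let $d\ge2$, $D=\{1,\dots,d\}$ and $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$. For $S\subseteq D$, put $H_S=\bigotimes_{k\in S}\mathbb R^{n_k}$, and let $A_S$ be the unfolding whose rows are indexed by the modes in $S$. We write $A_{[k]}$ when $S=\{1,\dots,k\}$. Factors in a tensor product are always placed in their own modes. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

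**Definition 1 (Tensor spectral norm).**
$$\|\mathcal A\|_2=\max\{|\langle\mathcal A,x_1\otimes\cdots\otimes x_d\rangle|:\ \|x_1\|=\cdots=\|x_d\|=1\}.$$

This norm is at most $\|A_S\|$ for every $S$.

*Remark.* The tensor norm in (1.1) is not defined in [13], and the proof there identifies it with the norm of the first unfolding. Under that reading, no method has a bound independent of the mode sizes. Indeed, view $I_n$ as a $1\times n\times n$ tensor with target ranks $(1,1)$. Its discarded singular values are at most $1$, but every approximant has error at least $\sqrt{n-1}$ in the first unfolding. We therefore use Definition 1.

**Definition 2 (Tree format).** A format $\mathbb T$ is a nonempty family of nonempty subsets of $\{1,\dots,d-1\}$, any two of which are nested or disjoint. The *children* of $S\in\mathbb T\cup\{D\}$ are the maximal members of $\mathbb T$ properly contained in $S$.

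Every tree tensor network gives such a family: for each edge, record the side that does not contain mode $d$. The TT format consists of the sets $\{1,\dots,k\}$ with $k<d$.

Given tolerances $\varepsilon=(\varepsilon_S)_{S\in\mathbb T}$ with $\varepsilon_S\ge0$, we call a tensor $\mathcal A$ and ranks $r_S\ge1$ *admissible* if
$$\sigma_{r_S+1}(A_S)\le\varepsilon_S\qquad(S\in\mathbb T).$$
An *approximant* is a tensor $\mathcal B$ with $\operatorname{rank}B_S\le r_S$ for all $S\in\mathbb T$.

**Definition 3 (Chain functional).** A *chain* is a nonempty subfamily of $\mathbb T$ totally ordered by inclusion. Chains are *separated* if their largest members are pairwise disjoint. Define
$$\kappa(\mathbb T,\varepsilon)^2=\max_{\Gamma_1,\dots,\Gamma_m\ \mathrm{separated}}\ \sum_{i=1}^m\ln^2(1+|\Gamma_i|)\,\min_{S\in\Gamma_i}\varepsilon_S^2 .$$

**Definition 4 (Strahler number).** Give the value $1$ to each member of $\mathbb T$ without children. If the largest value among the children of $S$ is $j$, give $S$ the value $j+1$ when at least two children have value $j$, and the value $j$ otherwise. The largest value on $\mathbb T$ is denoted by $\nu$.

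A member of value $j$ has at least $2^{j-1}$ elements, so $\nu\le1+\log_2d$. We have $\nu=1$ for the TT format and $\nu\le2$ for the Tucker format.

### 2.2. TT-SVD and TT-subSKETCH

TT-SVD [10] works sequentially. For $k=1,\dots,d-1$, it replaces the $k$th unfolding of the current tensor by a best approximation of rank $r_k$.

TT-subSKETCH [13] performs the same sweep with two changes. It obtains a basis $Q$ from $q$ subspace iterations on the working matrix $A^{(k)}$. It then passes on $(\Psi Q)^\dagger\Psi A^{(k)}$ in place of $Q^\top A^{(k)}$, where $\Psi$ is Gaussian with $l_k$ rows.

### 2.3. Hierarchical truncation

Algorithm 1 uses projectors that are all chosen in advance. For trains and SVD projectors it is the Parallel-TTSVD of [12].

> **Algorithm 1: Hierarchical truncation [6]**
>
> **Input:** $\mathcal A$, and orthogonal projectors $P_S$ on $H_S$ of rank at most $r_S$, for $S\in\mathbb T$.
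>
> 1. Set $\hat{\mathcal A}=\mathcal A$.
> 2. For $S\in\mathbb T$ in order of decreasing cardinality, set $\hat{\mathcal A}\leftarrow(P_S\otimes I)\hat{\mathcal A}$.
> 3. Return $\hat{\mathcal A}$.

Each projector applied after $P_S$ acts only inside $S$ or only outside $S$. It cannot increase the rank at $S$, so the output is an approximant.

## 3. Spectral error bounds for tree formats

**Theorem 3.1.** *Let $\mathbb T$ be any format, let $\varepsilon$ be any tolerances, and put $\kappa=\kappa(\mathbb T,\varepsilon)$.*

*(a) Let $\mathcal A$ and $(r_S)$ be admissible, and let $P_S$ project onto the $r_S$ leading left singular vectors of $A_S$. Then Algorithm 1 satisfies*
$$\|\mathcal A-\hat{\mathcal A}\|_2\le\begin{cases}5\kappa&\text{if all }\varepsilon_S\text{ are equal},\\ 4(2+\log_2\nu)\,\kappa&\text{in general}.\end{cases}\tag{3.1}$$

*(b) There are admissible $\mathcal A$ and $(r_S)$, with all mode sizes at most $4$, such that every approximant satisfies*
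$$\|\mathcal A-\mathcal B\|_2\ge\kappa/60 .$$
*If all tolerances are equal, the ranks can be taken to be at most $8$.*

For a train, let $\varepsilon_1^*\ge\varepsilon_2^*\ge\cdots$ be the sorted tolerances. No two chains are separated, so
$$\kappa=\max_j\ \varepsilon_j^*\ln(1+j).\tag{3.2}$$
Up to an absolute constant, (3.2) is therefore the best TT error bound that depends only on the numbers $\sigma_{r_k+1}(A_{[k]})$ and is nondecreasing in them.

The other rows of Table 1 also follow from Definition 3. Tucker and hierarchical Tucker formats contain $d-1$ singletons and fewer than $2d$ members, and $\ln^2(1+n)\le n$. In the last row, the $m-1$ legs that avoid mode $d$ give separated chains of length $h$. Conversely, a chain that meets $j$ of these legs has length at most $2h+j$.

We prove part (a) in this section and part (b) in Section 4.

### 3.1. Error analysis

The next estimate allows inexact projectors, which we need for sketching.

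**Theorem 3.2.** *For arbitrary orthogonal projectors $P_S$, put $\eta_S=\|(I-P_S)A_SA_S^\top P_S\|$. Suppose that $\varepsilon_S>0$ and*
$$\|(I-P_S)A_S\|^2+2\sum_{S'\in\mathbb T}\eta_{S'}\le\varepsilon_S^2\qquad(S\in\mathbb T).\tag{3.3}$$
*Let $w_S>0$, for $S\in\mathbb T\cup\{D\}$, satisfy $w_S^2\ge\sum_{S'\text{ child of }S}w_{S'}^2$. Then Algorithm 1 satisfies*
$$\|\mathcal A-\hat{\mathcal A}\|_2^2\le\pi^2\Big(w_D^2+\sum_{S\in\mathbb T}\varepsilon_S^2\,e^{-2w_S/\varepsilon_S}\Big).\tag{3.4}$$

*Proof.* **Step 1: seminorms.** Put $R_S=A_SA_S^\top$, $P_D=I$, $\eta_D=0$ and $c_S=2\sum_{S'\in\mathbb T,\,S'\supsetneq S}\eta_{S'}$. Define
$$\tilde R_S=P_SR_SP_S+(I-P_S)R_S(I-P_S)+(c_S+\eta_S)I,\qquad |u|_S^2=u^\top\tilde R_Su .$$
The off-diagonal part removed from $R_S$ has norm $\eta_S$. Hence
$$R_S+c_SI\preceq\tilde R_S\preceq R_S+(c_S+2\eta_S)I .$$

Let $S'$ be a child of $S$, and take $u\in H_{S'}$ and $v\in H_{S\setminus S'}$. The vector $A_S^\top(u\otimes v)$ is the contraction of $A_{S'}^\top u$ with $v$, so its norm is at most $\|A_{S'}^\top u\|\,\|v\|$. Since $c_{S'}=c_S+2\eta_S$, we obtain
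$$|u\otimes v|_S\le|u|_{S'}\|v\|.\tag{3.5}$$
The block form of $\tilde R_S$ and (3.3) give, for $S\in\mathbb T$,
$$|u|_S^2=|P_Su|_S^2+|(I-P_S)u|_S^2,\qquad |(I-P_S)u|_S\le\varepsilon_S\|(I-P_S)u\|.\tag{3.6}$$
Finally, $|u|_D=|\langle\mathcal A,u\rangle|$.

Call a $C^1$ map $u:[0,1]\to H_S$ an *$a$-curve* if
$$\|u(t)\|\le1\quad\text{and}\quad|u'(t)|_S^2\le a^2\big(1-\|u(t)\|^2\big)\quad\text{for all }t.$$
An $a$-curve is also a $b$-curve for every $b\ge a$.

**Step 2: merging branches.** Let $u_i$ be $a_i$-curves for the children of $S$. Let $u$ be their tensor product with fixed unit vectors in the remaining modes of $S$. Write $p_i=\|u_i\|^2$. By (3.5) and the Cauchy–Schwarz inequality,
$$|u'|_S^2\le\Big(\sum_ia_i^2\Big)\sum_i(1-p_i)\prod_{j\ne i}p_j\le\Big(\sum_ia_i^2\Big)\Big(1-\prod_jp_j\Big).$$
The last step compares the probabilities of exactly one failure and of at least one failure in independent trials. Thus $u$ is a $(\sum_ia_i^2)^{1/2}$-curve.

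**Step 3: truncating an endpoint.** Let $u$ be an $a$-curve in $H_S$, where $S\in\mathbb T$ and $a>0$. We drop the index $S$. We claim that $u(0)$ and $Pu(1)$ are joined by a $b$-curve with
$$b^2=a^2+\pi^2\varepsilon^2e^{-\lambda},\qquad\lambda=\frac{2a}{\pi\varepsilon}.\tag{3.7}$$

Set $\theta(t)=\frac\pi2\sinh(\lambda t)/\sinh\lambda$. We have $2\theta/\pi\le\sin\theta$ and $\sinh\lambda\ge\lambda\cosh(\lambda/2)\ge\lambda e^{\lambda/2}/2$. Therefore
$$\varepsilon^2\theta'^2=\frac{a^2}{\sinh^2\lambda}+a^2\Big(\frac{2\theta}\pi\Big)^2\le\pi^2\varepsilon^2e^{-\lambda}+a^2\sin^2\theta ,$$
that is, $a^2\cos^2\theta+\varepsilon^2\theta'^2\le b^2$.

Put $v=(I-P)u$ and $\tilde u=Pu+v\cos\theta$. This curve has the required endpoints, and
$$1-\|\tilde u\|^2=1-\|u\|^2+\|v\|^2\sin^2\theta .$$
By (3.6), the Cauchy–Schwarz inequality and $b\ge a$,
$$\begin{aligned}|\tilde u'|^2&\le|Pu'|^2+\big(|v'|\cos\theta+\varepsilon\theta'\|v\|\sin\theta\big)^2\\&\le|Pu'|^2+b^2\big(|v'|^2/a^2+\|v\|^2\sin^2\theta\big)\\&\le b^2\big(|u'|^2/a^2+\|v\|^2\sin^2\theta\big)\le b^2\big(1-\|\tilde u\|^2\big).\end{aligned}$$
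This proves the claim.

**Step 4: induction.** Fix unit vectors $x_k$ and put $x_S=\bigotimes_{k\in S}x_k$. Define $z_S$ recursively as the tensor product of the vectors $P_{S'}z_{S'}$, over the children $S'$ of $S$, and the vectors $x_k$ in the remaining modes of $S$. Transposing the product of projectors in Algorithm 1 gives
$$\langle\hat{\mathcal A},x_D\rangle=\langle\mathcal A,z_D\rangle .$$

We show that $x_S$ and $z_S$ are joined by an $a_S$-curve, where
$$a_S^2=\pi^2\Big(w_S^2+\sum_{S'\in\mathbb T,\ S'\subsetneq S}\varepsilon_{S'}^2e^{-2w_{S'}/\varepsilon_{S'}}\Big).$$
If $S$ has no children, use a constant curve. Otherwise apply Step 3 to each child $S'$. Since $a_{S'}\ge\pi w_{S'}$, this adds at most $\pi^2\varepsilon_{S'}^2e^{-2w_{S'}/\varepsilon_{S'}}$ to $a_{S'}^2$. Step 2 and the hypothesis on $w$ complete the induction.

For the curve $u$ obtained at $S=D$,
$$|\langle\mathcal A-\hat{\mathcal A},x_D\rangle|=|u(0)-u(1)|_D\le\int_0^1|u'|_D\,dt\le a_D .$$
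This is (3.4). ∎

**Corollary 3.3.** *If the projectors satisfy (3.3) with tolerances $\varepsilon_S\ge0$, then (3.1) holds.*

*Proof.* By continuity we may assume that all $\varepsilon_S>0$. Let $\kappa_S$ be the chain functional of the members contained in $S$. Then $\kappa_D=\kappa$, and $\kappa_S^2\ge\sum\kappa_{S'}^2$ with the sum over the children of $S$. We use two further facts:
$$\ln^22\sum_i\varepsilon_{S_i}^2\le\kappa^2\ \text{ for disjoint }S_i\in\mathbb T,\qquad\frac1{\ln^22}\sum_{j\ge1}\frac1{(1+j)^2}\le1.35.\tag{3.8}$$

Suppose first that all tolerances equal $\varepsilon$, and take $w_S=\kappa_S$. Let $h(S)$ be the length of the longest chain with largest member $S$. Then $e^{-2w_S/\varepsilon}\le(1+h(S))^{-2}$. Members with the same value of $h$ are disjoint. By (3.8), the sum in (3.4) is at most $1.35\kappa^2$, and $\pi\sqrt{2.35}<5$.

In general, take $w_S=\tau\kappa_S$ with $\tau=2+\log_2\nu$. Consider a chain with largest tolerance $\bar\varepsilon$. Divide it into classes according to
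$$2^{-p-1}\bar\varepsilon<\varepsilon_S\le2^{-p}\bar\varepsilon,\qquad p=0,1,\dots$$
If $S$ is the $j$th smallest set in its class, then $\kappa_S\ge\frac12\varepsilon_S\ln(1+j)$. Hence
$$e^{-2w_S/\varepsilon_S}\le(1+j)^{-\tau}\le\nu^{-1}(1+j)^{-2}.$$
The chain thus contributes at most $\frac4{3\nu}\bar\varepsilon^2\sum_{j\ge1}(1+j)^{-2}$ to the sum in (3.4).

Strahler values are monotone under inclusion, and each member has at most one child of its own value. So the members of any fixed value form separated chains. By (3.8), each of the $\nu$ values contributes at most $1.8\kappa^2/\nu$. Finally, $\pi\sqrt{\tau^2+1.8}\le4\tau$ for $\tau\ge2$. ∎

For SVD projectors, $\eta_S=0$ and $\|(I-P_S)A_S\|=\sigma_{r_S+1}(A_S)$. This proves Theorem 3.1(a).

### 3.2. Subspace power iteration

The SVDs can be replaced by subspace iteration on the original unfoldings. We discard the Ritz vectors that may not have converged, so no singular value gap is needed.

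> **Algorithm 2: Sketched hierarchical truncation**
>
> **Input:** $\mathcal A$, ranks $r_S$, and the number $q$ of power iterations.
>
> 1. For each $S\in\mathbb T$, draw a standard Gaussian matrix $\Omega$ with $r_S+3$ columns. Let $\Pi_S$ be the orthogonal projector onto the range of $(A_SA_S^\top)^qA_S\Omega$.
> 2. Let $\theta_j=\sigma_j(\Pi_SA_S)$. Let $P_S$ project onto the left singular vectors of $\Pi_SA_S$ with $\theta_j>4\theta_{r_S+1}$.
> 3. Run Algorithm 1.

**Theorem 3.4.** *Let $\mathcal A$ and $(r_S)$ be admissible, let $N=|\mathbb T|$, and let $0<\delta<1$. Suppose that*
$$2q+1\ge\log_2(16N^5n_1\cdots n_d/\delta).$$
*With probability at least $1-\delta$, the error $\|\mathcal A-\hat{\mathcal A}\|_2$ of Algorithm 2 is at most five times the right side of (3.1).*

*Proof.* Fix $S$ and drop it from the notation. Put $\sigma=\sigma_{r+1}(A)$, $R=AA^\top$ and $\ell=2q+1$. We show that, with probability at least $1-\delta/N$,
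$$\|(I-P)A\|^2\le19\sigma^2,\qquad\eta\le\sigma^2/N^2.\tag{3.9}$$
If $\sigma=0$, then $PA=A$ almost surely and (3.9) holds.

Otherwise, split the compact SVD as $A=U_1\Sigma_1V_1^\top+U_2\Sigma_2V_2^\top$, with the $r+1$ leading singular values in the first block. Put $G=V_2^\top\Omega(V_1^\top\Omega)^\dagger$. By Lemma A.2, $\mathbb E\|G\|^2\le(\operatorname{rank}A)^2\le n_1\cdots n_d$. Markov's inequality gives
$$\zeta:=2^{-\ell/2}\|G\|\le\frac1{4N^2}$$
with the stated probability. The range of $\Pi$ contains that of $Y=U_1\Sigma_1^\ell+U_2\Sigma_2^\ell G$.

Let $P_+$ be the spectral projector of $R$ for the eigenvalues above $2\sigma^2$, and put $P_-=I-P_+$. From $(I-\Pi)Y=0$ we get
$$\|(I-\Pi)R^{j/2}P_+\|\le\zeta(\sqrt2\sigma)^j\qquad(j=1,2).\tag{3.10}$$
Thus $\|(I-\Pi)A\|^2\le3\sigma^2$. Also $\|(\Pi-P)A\|\le4\theta_{r+1}\le4\sigma$. These give the first part of (3.9).

A vector $y=Yz$ has norm at least $\sigma^\ell\|z\|$. Its component on the singular values below $\sigma/\sqrt2$ has norm at most $\zeta\sigma^\ell\|z\|$. Hence $\|A^\top y\|^2\ge\frac38\sigma^2\|y\|^2$ on an $(r+1)$-dimensional subspace of the range of $\Pi$. So $\theta_{r+1}^2\ge\frac38\sigma^2$, and every retained $\theta_j$ satisfies $\theta_j^2>6\sigma^2$.

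Let $U$ and $\Theta$ hold the retained vectors and values, and put $Z=RU-U\Theta^2$. Then $Z=(I-\Pi)RU=(I-P)RU$, so $\|Z\|=\eta$. From (3.10) and the identity $P_-U\Theta^2=RP_-U-P_-Z$,
$$\eta\le2\zeta\sigma^2+2\sigma^2\|P_-U\|,\qquad6\sigma^2\|P_-U\|\le2\sigma^2\|P_-U\|+\eta .$$
Therefore $\eta\le4\zeta\sigma^2$, which completes (3.9).

By a union bound, with probability at least $1-\delta$ condition (3.3) holds for the tolerances
$$\tilde\varepsilon_S^2=19\varepsilon_S^2+2\bar\varepsilon^2/N,\qquad\bar\varepsilon=\max_S\varepsilon_S .$$
These are all equal if the $\varepsilon_S$ are. Since $\ln^2(1+n)\le n$ and $\bar\varepsilon\ln2\le\kappa$, we have
$$\kappa(\mathbb T,\tilde\varepsilon)^2\le19\kappa^2+2\bar\varepsilon^2\le25\kappa^2 .$$
Corollary 3.3 finishes the proof. ∎

## 4. Extremal examples

### 4.1. Reduction to a linear problem

A large tensor that already has the target ranks forces every good approximant to stay near its tangent space. For a tensor $\mathcal M$, define
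$$\mathcal N_S=\operatorname{col}(M_S)^\perp\otimes\operatorname{row}(M_S)^\perp .$$

**Lemma 4.1.** *Let $\mathbb G\subseteq\mathbb T$, with $\varepsilon_S>0$ for $S\in\mathbb G$. Suppose that tensors $\mathcal M\ne0$, $\mathcal E$ and $\mathcal Z$ satisfy the following conditions.*

1. *For $S\in\mathbb G$, the orthogonal projection of $E_S$ onto $\mathcal N_S$ has spectral norm at most $\varepsilon_S$.*
2. *$\mathcal Z$ is an average of tensors $\pm x_1\otimes\cdots\otimes x_d$ with unit factors, and $\mathcal Z\in\sum_{S\in\mathbb G}\mathcal N_S$.*

*Then, for every $c<\langle\mathcal E,\mathcal Z\rangle$, there are admissible $\mathcal A$ and $(r_S)$ for which every approximant has error at least $c$.*

*Proof.* Choose $0<\beta<1$ with $\beta\langle\mathcal E,\mathcal Z\rangle>c$, and let $\mathcal A=L\mathcal M+\beta\mathcal E$. Set $r_S=\operatorname{rank}M_S$ for $S\in\mathbb G$, and $r_S=\operatorname{rank}A_S$ otherwise. By Lemma A.3, these are admissible for large $L$.

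Suppose that for arbitrarily large $L$ some approximant $\mathcal B$ has error below $c$. Then $\mathcal F=\mathcal B-L\mathcal M$ stays bounded. For $S\in\mathbb G$ we have $\sigma_{r_S+1}(B_S)=0$, so by Lemma A.3 the projection of $\mathcal F$ onto $\mathcal N_S$ is $O(1/L)$. Hence
$$\|\mathcal A-\mathcal B\|_2\ge\langle\beta\mathcal E-\mathcal F,\mathcal Z\rangle=\beta\langle\mathcal E,\mathcal Z\rangle-O(1/L),$$
a contradiction. ∎

Now fix separated chains $\Gamma_1,\dots,\Gamma_m$. Put $h_i=|\Gamma_i|$ and $\delta_i=\min_{S\in\Gamma_i}\varepsilon_S$, and assume $\delta_i>0$.

Choose one mode in the smallest member of $\Gamma_i$ and one in each difference of consecutive members. These $h_i$ modes, in this order, form *leg $i$*. Among all chosen modes, the $k$th member of $\Gamma_i$ contains exactly the first $k$ modes of leg $i$.

Modes that a construction does not use have size one. We write $e_0,e_1,e_2$ for orthonormal vectors and $\mathbf o$ for a tensor power of $e_0$ of the appropriate length.

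Both constructions use the following choice. For a nonzero vector $b\in\mathbb R^m$ with nonnegative entries, put $s_i=b_i/(\sqrt2\|b\|)$ and $c_i=\sqrt{1-s_i^2}$. Since $\prod_jc_j^2\ge1-\sum_js_j^2=\frac12$,
$$\sum_ib_is_i\prod_{j\ne i}c_j\ge\tfrac12\|b\|.\tag{4.1}$$

### 4.2. Short chains

Use only the first mode of each leg and mode $d$, all of size two. Let $\mathbb G$ consist of the smallest members of the chains. Let $e_1^{(i)}$ be the product with $e_1$ in leg $i$ and $e_0$ in the other legs. With $b_i=\delta_i$, set
$$\mathcal M=\mathbf o\otimes e_0,\qquad\mathcal E=\sum_i\delta_i\,e_1^{(i)}\otimes e_1,\qquad\mathcal Z=\frac12\sum_{\omega=\pm1}\omega\Big(\bigotimes_i(c_ie_0+\omega s_ie_1)\Big)\otimes e_1 .$$

At the smallest member $S$ of $\Gamma_i$, the projection of $\mathcal E$ onto $\mathcal N_S$ is $\delta_ie_1^{(i)}\otimes e_1$. Every basis product occurring in $\mathcal Z$ has $e_1$ in mode $d$ and in some leg, so it lies in the space $\mathcal N_S$ of that leg. Lemma 4.1 applies, and (4.1) gives
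$$\langle\mathcal E,\mathcal Z\rangle\ge\tfrac12\Big(\sum_i\delta_i^2\Big)^{1/2}.\tag{4.2}$$
All unfoldings of $L\mathcal M+\beta\mathcal E$ have rank at most two.

### 4.3. Long chains

Assume that all $h_i\ge4$, and put $g_i=h_i-2$. Each leg has a first mode, $g_i$ middle modes and a last mode, all of size three. Mode $d$ has size four, with an orthonormal basis $f_\xi$ indexed by $\xi\in\{\pm e_1,\pm e_2\}$. Put $\chi(\pm e_1)=1$ and $\chi(\pm e_2)=-1$.

**The tensor on one leg.** On the middle modes, let $e_j^{(a,b)}$ have $e_j$ in positions $a$ and $b$, and $e_0$ elsewhere. Define
$$\mathcal H_i=\frac1\pi\sum_{1\le a<b\le g_i}\frac{e_1^{(a,b)}-e_2^{(a,b)}}{b-a},\qquad p_{i,\xi}=\sqrt{1-2/g_i}\;e_0+\sqrt{2/g_i}\;\xi .$$
Since $\sum_{1\le a<b\le g}(b-a)^{-1}=g\sum_{j=2}^g1/j$, we have $\langle\mathcal H_i,p_{i,\xi}^{\otimes g_i}\rangle=\chi(\xi)\beta_i$, where, with $0^0=1$,
$$\beta_i=\frac2\pi\Big(1-\frac2{g_i}\Big)^{(g_i-2)/2}\sum_{j=2}^{g_i}\frac1j\ \ge\ \frac{0.6}{e\pi}\ln(1+h_i).\tag{4.3}$$
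Here the power is at least $1/e$, and $\sum_{j=2}^g1/j\ge0.3\ln(g+3)$ by induction from $g=2$.

**Joining the legs.** Define the unit vectors
$$y_{i,\xi}=e_0\otimes p_{i,\xi}^{\otimes g_i}\otimes e_0,\qquad\tilde y_{i,\xi}=e_1\otimes p_{i,\xi}^{\otimes g_i}\otimes e_0,\qquad v_{i,\xi}=\Big(\bigotimes_{j\ne i}y_{j,\xi}\Big)\otimes f_\xi .$$
For fixed $i$, the four vectors $v_{i,\xi}$ are orthonormal. Their sum $v_i$ has norm $2$. With $b_i=\delta_i\beta_i$, set
$$\mathcal M=\sum_i\big(e_1\otimes\mathbf o\otimes e_1+e_2\otimes\mathbf o\otimes e_0\big)\otimes v_i,$$
$$\mathcal E=\frac12\sum_i\delta_i\,(e_1\otimes\mathcal H_i\otimes e_0)\otimes v_i,$$
$$\mathcal Z=\frac18\sum_\xi\sum_{\omega=\pm1}\omega\chi(\xi)\Big(\bigotimes_i(c_iy_{i,\xi}+\omega s_i\tilde y_{i,\xi})\Big)\otimes f_\xi .$$
In the first two sums, the parenthesis occupies leg $i$.

The vectors $y_{i,\xi}$ and $\tilde y_{i,\xi}$ differ only in their first factor. So $\mathcal Z$ is an average of eight signed unit product tensors. By (4.1) and (4.3),
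$$\langle\mathcal E,\mathcal Z\rangle=\frac12\sum_ib_is_i\prod_{j\ne i}c_j\ge\frac{\|b\|}4\ge\frac1{57}\Big(\sum_i\delta_i^2\ln^2(1+h_i)\Big)^{1/2}.\tag{4.4}$$
We now verify the remaining hypotheses of Lemma 4.1 for $\mathbb G=\bigcup_i\Gamma_i$.

**The unfoldings of $\mathcal M$.** Call a leg of a basis product *marked* if it begins with $e_2$ or ends with $e_1$. Let $S$ be the $k$th member of $\Gamma_i$. For $k<h_i$,
$$M_S=(e_1\otimes\mathbf o)(\mathbf o\otimes e_1\otimes v_i)^\top+(e_2\otimes\mathbf o)(\mathbf o\otimes e_0\otimes v_i)^\top+\sum_\xi\big(e_0\otimes p_{i,\xi}^{\otimes(k-1)}\big)\mu_\xi^\top.\tag{4.5}$$
For $k=h_i$,
$$M_S=(e_1\otimes\mathbf o\otimes e_1+e_2\otimes\mathbf o\otimes e_0)\,v_i^\top+\sum_\xi y_{i,\xi}\,\mu_\xi^\top.\tag{4.6}$$

In each formula, $\mu_\xi$ collects the terms of $\mathcal M$ that have index $j\ne i$ and last factor $f_\xi$. Every basis product in $\mu_\xi$ has a marked leg other than $i$, whereas no basis product in any $v_{i,\xi}$ has one. The vectors $\mu_\xi$ are mutually orthogonal. They vanish if $m=1$ and are nonzero if $m\ge2$.

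Thus the right factors in each formula are mutually orthogonal, and the column space is spanned by the left factors of the nonzero terms. Each left factor displayed outside the sum over $\xi$ is orthogonal to all the other left factors. Its right factor therefore belongs to the row space.

**Condition 1.** The terms of $\mathcal E$ with index $j\ne i$ have their columns in $\operatorname{col}(M_S)$. If $k=h_i$, the term with index $i$ has right factor $v_i\in\operatorname{row}(M_S)$, so the projection of $E_S$ is zero.

If $k<h_i$, divide the pairs $(a,b)$ in $\mathcal H_i$ into three groups.

- Pairs inside $S$ have right factor $\mathbf o\otimes e_0\otimes v_i\in\operatorname{row}(M_S)$.
- Pairs outside $S$ have left factor $e_1\otimes\mathbf o\in\operatorname{col}(M_S)$.
- Pairs that cross the cut form a direct sum of two sections of the Hilbert matrix, multiplied by $\pm\delta_i\|v_i\|/(2\pi)$.

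The projection onto $\mathcal N_S$ annihilates the first two groups. By Lemma A.1, the third has norm at most $\delta_i\le\varepsilon_S$.

**Condition 2.** Expand $\mathcal Z$ according to the set $J$ of legs in which $\tilde y$ is selected. The sum over $\omega$ removes $J=\emptyset$. Take $i\in J$, and let $S$ be the largest member of $\Gamma_i$. By (4.6), $\tilde y_{i,\xi}\perp\operatorname{col}(M_S)$.

Suppose that $|J|\ge2$. The factor outside leg $i$ has no marked leg, so it is orthogonal to every $\mu_\xi$. One of its legs begins with $e_1$, so it is also orthogonal to $v_i$. The term therefore lies in $\mathcal N_S$.

If $J=\{i\}$, the terms add up to a multiple of
$$\sum_\xi\chi(\xi)\,\tilde y_{i,\xi}\otimes\big(v_{i,\xi}-\tfrac14v_i\big)+\tfrac14\,e_1\otimes\Big(\sum_\xi\chi(\xi)p_{i,\xi}^{\otimes g_i}\Big)\otimes e_0\otimes v_i .$$
Each vector $v_{i,\xi}-\frac14v_i$ is orthogonal to $v_i$ and has no marked leg. Hence the first sum lies in $\mathcal N_S$.

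For the second part, note that $\sum_\xi\chi(\xi)=0$ and $\sum_\xi\chi(\xi)\xi=0$. So every basis product $w$ occurring in $\sum_\xi\chi(\xi)p_{i,\xi}^{\otimes g_i}$ has at least two factors different from $e_0$. Choose a member $S'$ of $\Gamma_i$ that separates two such factors. By (4.5), the part of $e_1\otimes w\otimes e_0\otimes v_i$ inside $S'$ is orthogonal to $\operatorname{col}(M_{S'})$, and the part outside is orthogonal to $\operatorname{row}(M_{S'})$. This term lies in $\mathcal N_{S'}$, which proves Condition 2.

**Proof of Theorem 3.1(b).** The case $\kappa=0$ is trivial. Otherwise take chains attaining $\kappa$ and drop those with $\delta_i=0$. Write $\kappa^2=X+Y$, where $X$ comes from the chains with $h_i\ge4$ and $Y$ from the rest.

Applied to the first group, (4.4) gives $\langle\mathcal E,\mathcal Z\rangle^2\ge X/57^2$. Applied to the second, (4.2) gives $\langle\mathcal E,\mathcal Z\rangle^2\ge Y/(2\ln4)^2\ge Y/8$. One of the two values is at least
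$$\frac{\kappa^2}{57^2+8}>\Big(\frac\kappa{60}\Big)^2 ,$$
and Lemma 4.1 gives the lower bound.

It remains to bound the ranks for long chains when the tolerances are equal. Since the members of $\mathbb T$ are nested or disjoint, each meets the legs in one of three ways.

- It contains at most one leg mode. Its rank is then at most $3$.
- It contains exactly an initial segment of one leg. It then has the same unfolding as a member of $\mathbb G$, and we add it to $\mathbb G$. Its target rank is at most $6$ by (4.5) and (4.6).
- It contains a union of whole legs. For each $\xi$, the terms whose index $i$ is inside the union have total rank at most one, and so do the other terms. The rank is at most $8$. ∎

### 4.4. The sequential sweep

The improvement from a sum of squares to (3.2) is not available to TT-SVD. The example below offers the greedy step a slightly larger decoy, in the spirit of [5].

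**Theorem 4.2.** *TT-SVD satisfies $\|\mathcal A-\hat{\mathcal A}\|_2^2\le\sum_k\sigma_{r_k+1}^2(A_{[k]})$. For every $d\ge2$ and $0<\alpha<1$, there is a $3\times\cdots\times3$ tensor with $\sigma_3(A_{[k]})\le1+2\alpha$ for all $k$, on which TT-SVD with all ranks $2$ has error at least $\sqrt{d-1}$.*

*Proof.* After $k$ steps the current tensor is $\Pi_k\mathcal A$, where $I=\Pi_0\succeq\Pi_1\succeq\cdots$ are orthogonal projectors. The projector $\Delta_k=\Pi_{k-1}-\Pi_k$ acts on the first $k$ modes. The $k$th unfolding of $\Delta_k\mathcal A$ has norm $\sigma_{r_k+1}((\Pi_{k-1}\mathcal A)_{[k]})\le\sigma_{r_k+1}(A_{[k]})$. For a unit product tensor $x$, it follows that
$$|\langle\Delta_k\mathcal A,x\rangle|\le\sigma_{r_k+1}(A_{[k]})\,\|\Delta_kx\| .$$
Since $\sum_k\|\Delta_kx\|^2\le1$, the Cauchy–Schwarz inequality gives the upper bound.

For the example, let $x_d=e_1$. For $k<d$, let $x_k=c_ke_0+s_ke_1$ with $s_k=(d-k)^{-1/2}$ and $c_k=\sqrt{1-s_k^2}$. Then
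$$c_{k+1}\cdots c_{j-1}s_j=(d-1-k)^{-1/2}\qquad(0\le k<j<d).\tag{4.7}$$
Put $L=d/\alpha$, $\gamma_k=\sqrt{d-1-k}/L$ and $u_k=x_{k+1}\otimes\cdots\otimes x_d-\gamma_k\mathbf o$. Define
$$\mathcal W_k=e_0^{\otimes(k-1)}\otimes e_1\otimes u_k,\qquad\mathcal A=Le_0^{\otimes d}+(1+\alpha)e_2^{\otimes d}+\sum_{k<d}\mathcal W_k .$$

If the $e_2$ term and the terms containing a $\gamma_j$ are removed, every TT unfolding has rank at most two. Hence $\sigma_3(A_{[k]})\le1+\alpha+\|\gamma\|\le1+2\alpha$.

Suppose that the first $k-1$ steps have removed $\mathcal W_1,\dots,\mathcal W_{k-1}$. The $k$th unfolding of the current tensor then has three nonzero rows:
$$L\mathbf o+\sum_{k<j<d}e_0^{\otimes(j-k-1)}\otimes e_1\otimes u_j,\qquad(1+\alpha)e_2^{\otimes(d-k)},\qquad u_k .$$
They are orthogonal, by (4.7) and the choice of $\gamma_k$. The last is strictly the shortest, since $\|u_k\|^2=1+\gamma_k^2<(1+\alpha)^2<L^2$. So step $k$ removes $\mathcal W_k$.

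The final error is $\sum_k\mathcal W_k$. By (4.7), its inner product with $x_1\otimes\cdots\otimes x_d$ is $\sqrt{d-1}$. ∎

*Remark.* On this tensor, the second and third singular values are distinct at every step, so subspace iteration converges to the dominant subspace. Also $(\Psi Q)^\dagger\Psi-Q^\top\to0$ in probability as $l_k\to\infty$. By induction over the steps, the output of TT-subSKETCH converges in probability to that of TT-SVD as $q$ and all $l_k$ tend to infinity. Increasing these parameters therefore cannot remove the factor $\sqrt{d-1}$.

## 5. Conclusion

For every tree format, we have determined up to an absolute factor the best constant that relates the spectral approximation error to the largest discarded singular value. Hierarchical truncation attains this order, with exact SVDs or with enough subspace iterations, and no approximant of the same ranks does better in the worst case. For trains with unequal tolerances, the optimal replacement for the root sum of squares is (3.2).

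With unequal tolerances on a general tree, our bounds differ by a factor of order $2+\log_2\nu$, which is $O(\log\log d)$. We do not know whether this factor is necessary. The numerical constants have not been optimized, and we make no claim about one-pass algorithms.

## Appendix A. Technical lemmas

**Lemma A.1** (Hilbert's inequality). *Every finite section of the matrix $(1/(i+j-1))_{i,j\ge1}$ has spectral norm at most $\pi$.*

**Lemma A.2** ([7], Propositions 10.1 and 10.2). *Let $k\ge2$, and let $\Omega_1\in\mathbb R^{k\times(k+2)}$ and $\Omega_2\in\mathbb R^{j\times(k+2)}$ be independent standard Gaussian matrices. Then $\mathbb E\|\Omega_2\Omega_1^\dagger\|_F^2=jk$.*

**Lemma A.3.** *Let $M$ be a fixed matrix of rank $r$, and let $F_{22}$ be the projection of $F$ onto $\operatorname{col}(M)^\perp\otimes\operatorname{row}(M)^\perp$. Uniformly for $F$ in a bounded set,*
$$\sigma_{r+1}(LM+F)=\|F_{22}\|+O(1/L)\qquad(L\to\infty).$$

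*Proof.* In the singular bases of $M$,
$$LM+F=\begin{pmatrix}L\Sigma+F_{11}&F_{12}\\F_{21}&F_{22}\end{pmatrix}$$
with $\Sigma$ invertible. Block elimination multiplies on both sides by matrices $I+O(1/L)$ and produces $\operatorname{diag}(L\Sigma+F_{11},\,F_{22}+O(1/L))$. These multiplications change each singular value by a factor $1+O(1/L)$. The $r$ singular values of the first block tend to infinity, and the claim follows. ∎
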